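# An exact stability criterion for a rigid body with two frictional contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body resting on unilateral frictional supports can be driven away from equilibrium by an arbitrarily small disturbance, through a growing sequence of impacts. This paper considers a planar rigid body with two point contacts, Coulomb friction, inelastic impacts and a constant load. The equilibrium is assumed to be unambiguous, non-degenerate, and free of the single-contact Painlevé paradox. Under the zero-order approximation of the dynamics, we prove that it is finite-time Lyapunov stable if and only if the growth map $G$ is below one at every fixed point of the reduced Poincaré map $R$. No persistence, monotonicity or partition hypothesis is needed. The same condition implies finite-time stability under the exact nonlinear equations. Conversely, a fixed point with $G>1$ implies instability under the exact equations if $R$ is differentiable there, or if neither friction cone contains a direction parallel to the line through the contacts.

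## 1 Introduction

A posture of a legged robot, or of an object in a fixture, is useful only if small disturbances cause small motions. With rigid unilateral contacts this property cannot be tested by linearization. Any neighborhood of the equilibrium contains motions with separation, slip and infinitely many impacts. Lyapunov functions give sufficient conditions for stability, either through mechanical energy [4] or through sums-of-squares programming [8,10].

The basic multi-contact model is a planar body on two frictional supports. Or and Rimon [6] showed that its equilibrium is unstable if it is *ambiguous*, meaning that a non-static contact mode is consistent at zero velocity. Várkonyi, Gontier and Burdick [11] found a second mechanism of instability, a sequence of growing impacts.

Várkonyi and Or [12] studied this model under *zero-order dynamics* (ZOD), in which all coefficients are frozen at their equilibrium values. They reduced the motion to a map $R$ of the impact angle and a growth map $G$. A fixed point of $R$ with $G>1$ implies instability. Their main result, Theorem 4 of [12], gives stability under two hypotheses. The equilibrium must be *persistent*, so that two-contact slip cannot end in separation, and the range of impact angles must admit a *stable partition*.

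The closest later work is that of Or and Várkonyi [7]. They relaxed persistence to *weak persistence*, and gave a simpler fixed-point test for the case of non-decreasing $R$. Equilibria that are not weakly persistent were left open. Moreover, the stability theorems of [7,12] concern the ZOD only. Várkonyi [10] points out that stability under the ZOD has not been proved to imply stability under the exact equations.

This paper addresses both questions for unambiguous equilibria that satisfy the non-degeneracy and single-contact Painlevé conditions (H1)–(H3) below. Theorem 1 shows that the fixed points of $R$ decide stability under the ZOD, including the borderline case $G=1$. Theorem 2 carries stability over to the exact equations. It also carries over instability when $G>1$, under an additional condition on the fixed point or on the friction cones.

Two structural facts make this possible, and both follow from the dissipativity of impacts. First, after an initial transient, a double impact never produces a slip that ends in separation. Second, every infinite orbit of $R$ is eventually monotone, whether or not $R$ is monotone. The maps $R$ and $G$ are those of [12]. The compactness step in our proof is familiar from homogeneous approximations [3,9]. It does not suffice here, because impacts can accumulate while the slip velocity stays away from zero, so such motions receive a separate estimate.

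Section 2 states the problem. Sections 3 and 4 describe contact forces and impacts, and Section 5 describes the resulting hybrid motion. Section 6 treats the maps $R$ and $G$. Section 7 contains the theorems and two examples, and Section 8 discusses limitations. The lemmas are proved in the Appendix.

## 2 Problem Statement

A planar rigid body under a constant force and torque is in equilibrium, with two vertices touching straight supports at distinct points $\mathbf p_1,\mathbf p_2$. The friction coefficients are $\mu_1,\mu_2>0$. Let $z_j$ and $x_j$ be the normal and tangential displacements of vertex $j$. Throughout, $\{i,j\}=\{1,2\}$. We assume:

**(H1)** Neither contact normal is parallel to the line $\mathbf p_1\mathbf p_2$.

Then $q=(z_1,z_2,x_2)$ are local coordinates. Write $v=\dot q=(w_1,w_2,u)$, and let $e=(0,0,1)$ be the velocity of two-contact slip. With $|v|$ the maximum norm, put
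$$D=\max(\sqrt{z_1},\sqrt{z_2},|v|),\qquad \Delta=\max(D,\sqrt{|x_2|}).$$
The body is *at rest* when $D=0$.

We use Moreau's formulation [5] of the contact and impact laws of [12].

**Definition 1.** A *motion* is a locally Lipschitz function $q$ on an interval $[0,t_{\max})$ with $z_1,z_2\ge0$, whose velocity is right-continuous and locally of bounded variation, and which satisfies the Newton–Euler equations with measure-valued contact reactions. The reaction at contact $j$ lies in its friction cone and acts only when $z_j=w_j=0$. When $\dot x_j\neq0$, it lies on the edge of the cone that opposes $\dot x_j$.

Atoms of the reactions are inelastic impacts. They may accumulate in either direction of time. Motions need not be unique, and we require stability of all of them.

**Definition 2.** The equilibrium $q=0$ is *Lyapunov stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every motion with $\Delta(0)<\delta$ satisfies $\Delta<\varepsilon$ throughout its interval of definition. It is *finite-time Lyapunov stable* (FTLS) if $\delta$ can be chosen so that these motions are also at rest for $t\geq\varepsilon$.

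The ZOD is obtained by freezing the mass matrix, the contact Jacobians and the free acceleration at $q=v=0$.

## 3 Contact dynamics and ambiguity

### 3.1 Normal form of the ZOD

Let $\langle\cdot,\cdot\rangle$ be the inner product of kinetic energy, with norm $\|\cdot\|$. Let $a$ be the free acceleration, and $a_j$ its $w_j$ component. We suppose that $a_1,a_2\ne0$, and call contact $j$ *pressed* if $a_j<0$. If neither contact is pressed, the equilibrium is ambiguous. Otherwise, relabelling the contacts and rescaling $z_1,z_2$ leaves two cases:
$$\text{Case A: } a_1=a_2=-1,\qquad\qquad \text{Case B: } a_1=-1,\ a_2=1 .$$

Let $s_j$ be the linear combination of $\dot x_j$ and $w_j$ with $s_j(e)=1$ and $s_j(a)=0$. It exists by (H1). A contact with $z_j=w_j=0$ *slips in direction* $\sigma\in\{+,-\}$ if $\sigma s_j>0$. Since $s_1-s_2$ vanishes on $e$ and $a$, there is a constant $\kappa$ with
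$$s_1-s_2=-\kappa\,(w_2+a_2w_1).\tag{1}$$

As in [12], we exclude the single-contact Painlevé paradox:

**(H2)** Every nonzero impulse in the friction cone of contact $j$ increases $w_j$.

The velocity changes produced by these impulses are then $\lambda E_j(c)$ with $\lambda\ge0$ and $c_j^+\le c\le c_j^-$. Here $E_j(c)$ has components
$$w_j=1,\qquad s_j=c,\qquad w_i=\beta_j(c)=\beta_j(0)+b_jc .$$
Slip in direction $\sigma$ selects $c=c_j^\sigma$. The ordering $c_j^+<c_j^-$ holds because the matrix taking the impulse at a contact to the velocity change of that contact is positive definite. A superscript $\sigma$ will denote evaluation at $c_j^\sigma$.

Let $r_j$ be the rotation about contact $j$, with $w_j=s_j=0$ and $w_i=1$. A force at contact $j$ does no work on $r_j$, and $dE_j/dc=e+b_jr_j$. Friction opposes slip. Hence
$$\langle E_j(c),r_j\rangle=0,\qquad \langle e,r_j\rangle=-b_j\|r_j\|^2,\qquad \sigma\langle E_j^\sigma,e\rangle<0.\tag{2}$$

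### 3.2 Contact modes

A *pivot phase* on a pressed contact $j$ is a phase with $z_j=0<z_i$. In it,
$$\dot s_j=c,\qquad \ddot z_i=-g_j(c),\qquad g_j(c):=-a_i-\beta_j(c).\tag{3}$$
Once $s_j=0$, the value of $c$ becomes and remains $c_j^*$, the point of $[c_j^+,c_j^-]$ nearest to zero. Put $g_j^*=g_j(c_j^*)$.

For two-contact slip in direction $\sigma$, put $J^\sigma=1-\beta_1^\sigma\beta_2^\sigma$. The equation $a+\lambda_1^\sigma E_1^\sigma+\lambda_2^\sigma E_2^\sigma=A^\sigma e$ determines the slip acceleration $A^\sigma$ and the forces
$$\lambda_1^\sigma=(1+a_2\beta_2^\sigma)/J^\sigma,\qquad \lambda_2^\sigma=g_1^\sigma/J^\sigma.\tag{4}$$

Like [7,10], we exclude marginal contact modes:

**(H3)** The numbers $a_1,a_2,J^\pm$ are nonzero, as are $g_j^\pm$ and $g_j^*$ for each pressed $j$. Also $A^\sigma\ne0$ whenever both forces in (4) are positive.

If both forces in (4) are non-negative, then both are positive. Indeed $\lambda_2^\sigma\neq0$. In Case A we have $\lambda_1^\sigma=g_2^\sigma/J^\sigma\ne0$, and in Case B the equality $\lambda_1^\sigma=0$ would force $\lambda_2^\sigma=-1$.

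The equilibrium is *unambiguous* precisely when some contact is pressed and
$$g_j^*>0\ \text{ for each pressed } j,\qquad \sigma A^\sigma<0\ \text{ whenever } \lambda_1^\sigma,\lambda_2^\sigma>0.\tag{5}$$
From now on we assume (H1)–(H3) and unambiguity.

**Definition 3.** A direction $\sigma$ is *lifting* if $g_j^\sigma<0$ for some pressed $j$. It is *amplifying* if it is not lifting, Case B holds, and $|\beta_1^\sigma|\beta_2^\sigma\ge1$. Otherwise it is *absorbing*.

Persistence excludes lifting directions. We allow them, and we also allow the Painlevé paradoxes of two-contact slip.

### 3.3 The exact dynamics

For the exact equations we keep the same combinations $s_j$ of the true velocities $\dot x_j$ and $w_j$. We work in a region $\Delta\le\varepsilon$ with $\varepsilon$ small, and put $\eta=\varepsilon^2$. Then $|q|+|v|^2=O(\eta)$, so
$$dv=(a+O(\eta))\,dt+\sum_j\big(E_j(c_j)+O(\eta)\big)\,d\lambda_j .\tag{6}$$
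Here $d\lambda_j\ge0$ and $c_j\in[c_j^+,c_j^-]$, with $c_j=c_j^\sigma$ during slip in direction $\sigma$. Equation (3) holds up to $O(\eta)$, and (1) holds up to $O(\eta|v|)$. The ZOD is the case $\eta=0$, with no restriction on $\Delta$.

All lemmas about motions cover both dynamics. We write $X\lesssim Y$ for $X\le CY$, with $C$ independent of the motion and of $\varepsilon$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. A statement that an event occurs within a given time carries the proviso that the motion has not ended or left the region earlier.

## 4 Inelastic impacts

Coulomb's law refers to the post-impact velocity, so every impact satisfies
$$\langle v^+-v^-,v^+\rangle\le0.\tag{7}$$
In particular $|v^+|\lesssim|v^-|$.

Suppose that contact $j$ collides with $w_j^-=-W<0$ and $s_j^-=yW$, and that only this contact carries an impulse. Let $\hat c_j(y)$ be the point of $[c_j^+,c_j^-]$ nearest to $-y$. The outcome of this *single impact* is
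$$v^+=v^-+W\big(E_j(\hat c_j(y))+O(\eta)\big).\tag{8}$$
If the other contact has $z_i=w_i^-=0$, then (8) is admissible only when it gives $w_i^+\ge0$. The only other possibility is a *double impact*, in which both contacts carry impulses and $v^+\in\mathbb Re$.

When several outcomes exist, [12] selects the single impact and [7] selects a double one. Our stability results hold for every selection. Our unstable motions use single impacts only, so they obey the rule of [12].

A *landing state* is a pre-impact state with $z_1=z_2=0$ and $w_j=0>w_i$, where $j$ is pressed and
$$\sigma s_j\le0\quad\text{whenever } g_j^\sigma<0.\tag{9}$$
Its *speed* is $W=-w_i$, and its *ratio* is $\xi=s_j/W$.

**Lemma 1.** *If an impact from a landing state gives $v^+=\sigma Ue$ with $U>0$, then $\sigma$ is absorbing.*

This lemma takes the place of the persistence assumption.

## 5 Structure of the hybrid motion

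Call $t>0$ a *two-contact time* if $z_1(t)=z_2(t)=0$. At such a time $w_1^-,w_2^-\le0$, so $w_1$ and $w_2$ cannot both be positive after the impact. We call $p=w_1+w_2\ge0$ the *launch speed*. An *excursion* is the motion between two consecutive two-contact times.

**Lemma 2.**

*(i) From any time $t_0>0$, a two-contact time is reached within a time $\lesssim D(t_0)$, and $D\lesssim D(t_0)$ until then.*

*(ii) In Case B, an excursion launched with $w_1>0$ consists of free flight, an impact at contact 1, and a pivot phase on contact 1. Every other excursion is a single pivot phase on a pressed contact.*

*(iii) Every excursion ends in a landing state. If its initial velocity is $v_0$, its duration is $T$ and its landing speed is $W$, then $p\lesssim T\asymp W\lesssim|v_0|$, and $D\lesssim|v_0|$ throughout.*

Fix a small constant $\theta>0$. Call an excursion *shallow* if, for some $\sigma$, it starts with $p\le\theta\sigma u$ and its pivot contact has $g_j^\sigma>0$. Otherwise call it *steep*.

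**Lemma 3.** *If $\theta$ is small enough, there are constants $\Xi,\theta_1>0$ with the following properties.*

*(i) A steep excursion ends with $|\xi|\le\Xi$.*

*(ii) Let $t_0$ be a two-contact time. There is a first time $t_1\ge t_0$ at which the body is at rest or a steep excursion begins. Moreover $t_1-t_0\lesssim|v(t_0)|$, and $D\lesssim|v(t_0)|$ on $[t_0,t_1]$.*

*(iii) If $\sigma$ is absorbing and $p\le\theta_1\sigma u$ at $t_0$, then the body is at rest at $t_1$.*

Thus every motion either stops or reaches a compact set of landing ratios, with bounded amplification. This holds regardless of the number of shallow impacts on the way.

## 6 The reduced Poincaré map

### 6.1 Explicit form of the maps

Consider, under the ZOD, a state with $z_1=z_2=0$, $w_i=0$, $w_j=-W<0$ and $s_i=\xi W$, where $i$ is pressed. For $j=2$ these states form the Poincaré section of [12], and $\xi$ is an increasing affine function of the tangent of the impact angle used there.

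By (1), $s_j=yW$ with $y=\xi-\kappa$. Define
$$P_j(\xi)=\beta_j(\hat c_j(y)),\qquad 
\zeta_j(\xi)=\begin{cases}(y+\hat c_j(y))/P_j(\xi),&P_j(\xi)>0,\\ 0,&P_j(\xi)\le0.\end{cases}$$
If $P_j>0$, the single impact launches an excursion with $p=P_jW$ and $s_j=\zeta_jp$. The function $\zeta_j$ vanishes on the interval of sticking impacts, and $P_j$ is constant on each side of this interval. Hence $\zeta_j$ is continuous and non-decreasing on $\mathbb R$.

By scaling, it suffices to follow an excursion with $p=1$ and $s_j=\zeta$. In Case B its flight lasts two time units. Its pivot phase therefore starts with gap, gap velocity and slip
$$(z_0,w_0,s_0)=\begin{cases}(0,\,1,\,\zeta)&\text{in Case A},\\ (2,\ 1-g_1(c),\ \zeta-\kappa+c),\quad c=\hat c_1(\zeta-\kappa),&\text{in Case B}.\end{cases}\tag{10}$$

We omit the index of the pivot contact on $c$ and $g$. If $\sigma s_0>0$, put $Q=w_0^2+2g^\sigma z_0$. This equals $1$ in Case A and $(1+g^\sigma)^2$ in Case B. If the gap closes before the slip vanishes, the landing speed and ratio are
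$$\Gamma_j(\zeta)=\sqrt Q,\qquad \Phi_j(\zeta)=\frac{s_0+c^\sigma(w_0+\sqrt Q)/g^\sigma}{\sqrt Q}.\tag{11}$$
Otherwise the slip vanishes at time $\tau=-s_0/c^\sigma$, with $\tau=0$ if $s_0=0$. Writing $w_\tau=w_0-g^\sigma\tau$ and $z_\tau=z_0+w_0\tau-g^\sigma\tau^2/2$, we obtain
$$\Gamma_j(\zeta)=\sqrt{w_\tau^2+2g^*z_\tau},\qquad \Phi_j(\zeta)=\frac{c^*}{g^*}\Big(1+\frac{w_\tau}{\Gamma_j(\zeta)}\Big).\tag{12}$$
The branches join continuously, and $\Gamma_j>0$.

Put $R_j=\Phi_j\circ\zeta_j$ and $G_j=\max(P_j,0)\cdot(\Gamma_j\circ\zeta_j)$. The reduced Poincaré map and the growth map are
$$(R,G)=\begin{cases}\big(R_1\circ R_2,\ G_2\cdot(G_1\circ R_2)\big)&\text{in Case A},\\ (R_2,\ G_2)&\text{in Case B}.\end{cases}$$
Both are continuous and piecewise smooth on $\mathbb R$. For persistent equilibria they are the maps of [12] wherever $G>0$. The value $G=0$ means that the cycle cannot be completed by single impacts with positive launch speeds.

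### 6.2 Properties of the maps

**Lemma 4.** *Fix $K$, and let $\varepsilon$ be small enough depending on $K$. Suppose that contact $j$ collides as above, under either dynamics, with $|\xi|\le K$ and $P_j(\xi)\ge1/K$. Then the single impact is admissible. The ensuing excursion exists, is unique, and its landing state depends continuously on the pre-impact state. Its landing speed and ratio are*
$$W'=W\big(G_j(\xi)+O_K(\eta)\big),\qquad \xi'=R_j(\xi)+O_K(\eta).$$

**Lemma 5.** *Every orbit $\xi_{n+1}=R(\xi_n)$ with $G(\xi_n)>0$ for all $n$ is eventually monotone.*

In particular, periodic impact patterns of higher period cannot arise from $R$, and neither can chaotic ones.

**Lemma 6.** *Suppose that neither friction cone contains a direction parallel to $\mathbf p_1\mathbf p_2$. At any fixed point of $R$ with $G>0$, both one-sided derivatives of $R$ lie in $[0,1/G]$.*

## 7 Stability and instability conditions

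### 7.1 The criterion

**Theorem 1.** *An unambiguous equilibrium satisfying (H1)–(H3) is FTLS under the ZOD if and only if*
$$G(\xi)<1\quad\text{for every }\xi\in\mathbb R\text{ with }R(\xi)=\xi.\tag{$\star$}$$

No condition is imposed at the grazing limits $\xi\to\pm\infty$.

**Theorem 2.** *Consider an unambiguous equilibrium satisfying (H1)–(H3), under the exact dynamics.*

*(a) If $(\star)$ holds, the equilibrium is FTLS. More precisely, there are $\delta,C>0$ such that every motion with $\Delta(0)<\delta$ satisfies $\Delta(t)\le C\Delta(0)$ and is at rest for $t\ge CD(0)$.*

*(b) Suppose that $R(\xi^*)=\xi^*$ and $G(\xi^*)>1$. If $R$ is differentiable at $\xi^*$, or if neither friction cone contains a direction parallel to $\mathbf p_1\mathbf p_2$, then the equilibrium is not Lyapunov stable.*

The cone condition in (b) always holds for a body on a flat slope. The Appendix also shows that, under $(\star)$, every nearby admissible state gives rise to a motion defined for all time, if an impact at $t=0$ is allowed.

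Condition $(\star)$ enters the proof only through the next lemma.

**Lemma 7.** *Assume $(\star)$. For every $\vartheta>0$ there are $N$ and $\varepsilon>0$ with the following property. From a landing state with speed $W$ and $|\xi|\le\Xi$, every motion reaches, after at most $N$ excursions, a two-contact time at which*
$$|v|\le\vartheta W,\qquad\text{or}\qquad p\le\theta_1\sigma u\ \text{ for an absorbing }\sigma.\tag{13}$$

**Proof of Theorem 2(a) and of sufficiency in Theorem 1.** Let $t_0>0$ and $D_0=D(t_0)$. By Lemmas 2 and 3, within time $C_0D_0$ the motion reaches rest or a landing state with $|\xi|\le\Xi$, and meanwhile $D\le C_0D_0$. The constant $C_0$ does not depend on $\varepsilon$.

Apply Lemma 7 with $\vartheta=1/(2C_0)$, and fix the resulting $N$ and $\varepsilon$. Each of the further excursions, with its impact, multiplies $D$ by at most a constant. In the second alternative of (13), Lemma 3(iii) brings the body to rest. Hence there are a constant $C_1$ and a time $t'$ with
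$$t_0\le t'\le t_0+C_1D_0,\qquad D\le C_1D_0\ \text{ on }[t_0,t'],\qquad D(t')\le D_0/2 .$$
Iterating gives times that converge to some $t_\infty\le t_0+2C_1D_0$, along which $D\to0$. By (7), $D(t_\infty)=0$. Also $D\le C_1D_0$ on $[t_0,t_\infty]$.

The body then stays at rest. Otherwise, take $t_b>t_\infty$ with $D(t_b)>0$, and let $t_c$ be the supremum of the rest times before $t_b$. By (7), $D(t_c)=0$. The bound just proved, started at any $t\in(t_c,t_b)$, gives $D(t_b)\le C_1D(t)$. Letting $t\downarrow t_c$ contradicts right-continuity.

Now let $t_0\downarrow0$. We obtain $D\le C_1D(0)$, rest for $t\ge2C_1D(0)$, and
$$|x_2(t)-x_2(0)|\le2C_1^2D(0)^2 .$$
Thus $\Delta\lesssim\Delta(0)$ as long as the motion remains in the region $\Delta\le\varepsilon$. By (7), a bound of the same form holds at a first exit time. For small $\Delta(0)$, right-continuity therefore rules out an exit. ∎

**Proof of necessity in Theorem 1.** A fixed point with $G\ge1$ generates a motion whose successive cycles are similar, with durations multiplied by $G$ at each cycle. This motion can start arbitrarily close to the equilibrium, and it never stops. ∎

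**Proof of Theorem 2(b).** Choose $1<\ell<G(\xi^*)$ and a small closed interval $I$, centered at $\xi^*$, on which $G>\ell$. Start on the Poincaré section with $x_2=0$, speed $W_0$ and ratio $\xi_0\in I$, and use single impacts.

As long as $\xi_k\in I$ and $W_{k+1}\ge\ell W_k$, we have $|x_2|\lesssim\sum_{k\le n}W_k^2\lesssim W_n^2$ during cycle $n$. So Lemma 4 applies to this cycle with $\eta\lesssim W_n^2$. By induction there are $C,\varepsilon_0>0$, independent of $W_0$, such that
$$|\xi_{n+1}-R(\xi_n)|\le CW_n^2,\qquad W_{n+1}\ge\ell W_n\tag{14}$$
as long as $\xi_0,\dots,\xi_n\in I$ and $W_n\le\varepsilon_0$. We show that speeds above a fixed $\varepsilon_0$ are reached from arbitrarily small $W_0$. By Lemma 6, two cases suffice.

*Both one-sided derivatives of $R$ at $\xi^*$ have modulus at most one.* Shrink $I$ so that $|R(\xi)-\xi^*|\le\ell|\xi-\xi^*|$ on $I$, and take $\xi_0=\xi^*$. Induction in (14) gives
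$$|\xi_n-\xi^*|\le CW_n^2/(\ell^2-\ell).$$
For small $\varepsilon_0$, the ratios therefore stay in $I$ until $W_n>\varepsilon_0$.

*$R$ is differentiable at $\xi^*$ and $|R'(\xi^*)|>1$.* Shrink $I$ so that $R$ maps its endpoints strictly outside $I$, on opposite sides. Shrink $\varepsilon_0$ so that errors of size $C\varepsilon_0^2$ preserve this property. Suppose that, for some $W_0$, no choice of $\xi_0\in I$ leads to a speed above $\varepsilon_0$. Continuity and the intermediate value theorem then give nested closed intervals $I=I_0\supset I_1\supset\cdots$ such that $\xi_0\mapsto\xi_n$ maps $I_n$ onto $I$. A point of their intersection has $W_n\ge\ell^nW_0$ for all $n$, a contradiction. ∎

### 7.2 Examples

Consider a body of unit mass and unit radius of gyration under gravity, on a slope of gradient $S$. The $x$ axis points downhill, and contact $j$ lies at $(l_j,-h)$ relative to the center of mass. This is Case A with $\kappa=S$. With $\chi=l_j-\sigma\mu_jh$,
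$$c_j^\sigma=S+\frac{h\chi-\sigma\mu_j}{1+l_j\chi},\qquad \beta_j^\sigma=\frac{1+l_i\chi}{1+l_j\chi}.$$
Condition (H2) says that these denominators are positive.

In both examples $g_1^-,g_2^+<0<g_1^+,g_2^-$. The forces (4) therefore have opposite signs, so (5) reduces to $g_j^*>0$. Also $R\ge0$ by (9), so only $\xi\ge0$ matters.

**Example 1 – a rocking block.** Let $l_1=-1$, $l_2=1$, $h=2$, $\mu_1=\mu_2=3/4$ and $0\le S<1/2$. Then
$$\beta_1^-=\beta_2^+=3,\qquad \beta_1^+=\beta_2^-=-\tfrac37,\qquad g_1^*=\tfrac{1+2S}3,\qquad g_2^*=\tfrac{1-2S}3 .$$
At either contact, a sufficiently shallow collision in a suitable direction causes a slipping double impact followed by separation. So the equilibrium is not weakly persistent for either labelling of the contacts, and the stability theorems of [7,12] do not apply.

Formulas (10)–(12) give $R(\xi)=0$ for $\xi\ge0$, and $G(0)=4/9$. The block is therefore FTLS under both dynamics.

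**Example 2 – a critical slope.** Let $l_1=0$, $l_2=h=1$, $\mu_1=1/5$, $\mu_2=3/2$ and $0<S<1$. Then
$$c_1^\pm=S\mp\tfrac25,\quad \beta_1(c)=1+\tfrac{c-S}2,\qquad c_2^+=S-4,\quad c_2^-=S+\tfrac87,\quad \beta_2(c)=\tfrac{2+S-c}3 .$$
Hence $g_1^*=\min(S/2,1/5)$ and $g_2^*=(1-S)/3$.

For $\xi\ge0$ the pivot phase on contact 2 ends in sticking, so $R(\xi)=\xi^*:=\max(0,10S-4)$. We have $G(\xi^*)=(2+\xi^*)/3$ if $\xi^*\le4$, and $G(\xi^*)\ge2$ otherwise. Under the ZOD the equilibrium is FTLS exactly when $S<1/2$. Under the exact dynamics it is FTLS for $S<1/2$, and it is not Lyapunov stable for $S>1/2$.

## 8 Conclusion

Under (H1)–(H3) and the ZOD, a two-contact equilibrium can fail to be FTLS in only two ways: it is ambiguous, or it admits a self-similar sequence of impacts that does not decay. The second possibility is tested by solving one scalar, piecewise algebraic fixed-point equation. When neither occurs, the equilibrium is also FTLS under the exact equations, with a stopping time at most proportional to the perturbation.

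For the exact equations, two borderline situations remain undecided. In the first, the largest value of $G$ at a fixed point equals one. In the second, the cone condition of Theorem 2(b) fails and every fixed point with $G>1$ is one of the finitely many corners of $R$. Marginal contact modes, the single-contact Painlevé paradox and partially elastic impacts are not treated here.

## Appendix – Proofs of Technical Details

**Proof of Lemma 1.** Let $w_j^-=0>w_i^-$. After the impact both contacts slip in direction $\sigma$, and $w_j^+=0$. The impulses therefore satisfy
$$(1+O(\eta))\lambda_j+(\beta_i^\sigma+O(\eta))\lambda_i=0 .$$
They are non-negative and not both zero, so $\beta_i^\sigma\le0$ once $\eta$ is small. In Case A this gives $g_i^\sigma\ge1$. In Case B, where $i=2$, it shows that $\sigma$ is not amplifying.

It remains to exclude $g_j^\sigma<0$. In that case $g_j^\sigma<g_j^*$, which means $b_j(c_j^\sigma-c_j^*)>0$. Since $\sigma(c_j^\sigma-c_j^*)\le0$, we get $\sigma b_j<0$. By (2), $\sigma\langle e,r_j\rangle>0$. This strict inequality persists for the exact metric and the exact rotation $r_j$.

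By (9), $v^-=-Wr_j+se$ with $\sigma s\le0$. Hence $\sigma\langle v^-,e\rangle<0$, and
$$\langle v^+-v^-,v^+\rangle=U^2\|e\|^2-U\sigma\langle v^-,e\rangle>0 .$$
This contradicts (7). ∎

**Proof of Lemma 2.** We first record three facts about a time interval on which $z_i>0$.

(F1) If contact $j$ is closed at an interior time, then $w_j=0$ at that time. Indeed $w_j^-\le0$, and $w_j>0$ would leave no contact able to carry an impulse. If $j$ is pressed, then it stays closed once $z_j=w_j=0$. Otherwise a free flight would start with $z_j=w_j=0$ and $\ddot z_j<0$.

(F2) If $j$ is not pressed, then $dw_j\ge(1-O(\eta))\,dt$. After such a contact has been closed, it is open for the rest of the interval.

(F3) In a pivot phase $w_j\equiv0$, so $d\lambda_j=(1+O(\eta))\,dt$, and (3) holds up to $O(\eta)$. At almost every time with $s_j=0$ we have $\dot s_j=0$, hence $c=O(\eta)$. For small $\eta$ this forces $c_j^*=0$ and $\ddot z_i=-g_j^*+O(\eta)$.

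If $g_j^\sigma<0$, then $c_j^\sigma\ne c_j^*$, so $\sigma c_j^\sigma<0$. Slip in such a direction can occur only on an initial arc, whose length $\tau$ is comparable to the initial value of $|s_j|$. Put $\tau=0$ if there is no such arc. Thus $\ddot z_i\asymp1$ on this arc, and $-\ddot z_i\asymp1$ for the rest of the phase.

(i) By (F1) and (F2), the motion up to the next two-contact time contains at most two flights, two single impacts and one pivot phase. In flight $\ddot z_1=-1+O(\eta)$. Together with (F3), this shows that each piece lasts a time $\lesssim D$ and multiplies $D$ by at most a constant.

(ii) For $p>0$ the claim follows from (F1) and (F2). Let $p=0$. If no pressed contact were closed on some initial part of the excursion, then by (F2) the body would be in free flight there, giving $z_1<0$. So a pressed contact is closed at times arbitrarily near the start. By (F1), it is closed throughout.

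(iii) A pivot phase without a preceding flight starts with gap $0$ and gap velocity $p$. After a flight it starts with gap $(2+O(\eta))p^2$ and gap velocity $O(p)$. If moreover $\tau>0$, this gap velocity is $(1-g_1^\sigma+O(\eta))p\ge p/2$.

In every case the gap increases along the convex initial arc. The landing therefore occurs on the concave part, which proves (9). The largest gap during the pivot phase is $\asymp(p+\tau)^2$. By (F3),
$$T\asymp W\asymp p+\tau\lesssim|v_0|.\tag{15}$$
The bound on $D$ follows. ∎

**Proof of Lemma 3.** (i) In a steep excursion, either $p\gtrsim|v_0|$, or the pivot phase starts with slip of size $\asymp|v_0|$ in a direction with $g_j^\sigma<0$. In the second case $\tau\asymp|v_0|$. By (15), $W\asymp|v_0|$ in both cases, and this bounds $|\xi|$.

We need two further observations.

*Shallow excursions.* The pivot phase starts with slip in direction $\sigma$. While this slip lasts, the gap is uniformly concave, so it closes within a time $O(p)$. The velocity changes by $O(p)$, which cannot cancel the slip if $\theta$ is small. Hence $p>0$, $T\asymp p$, the gaps are $O(p^2)$, and
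$$W=(1+O(\eta))p\ \text{ without flight},\qquad W=(|\beta_1^\sigma|+O(\eta))p\ \text{ with flight}.\tag{16}$$
The second formula uses $\sqrt Q=1+g_1^\sigma=|\beta_1^\sigma|$.

*Impacts near two-contact slip.* Write $w=(w_1,w_2)$. Suppose that $|w^-|\lesssim\theta\sigma u^-$ at a two-contact time. A single impact has size $O(|w^-|)$. A double impact gives $v^+=Ue$, and (7) implies $\sigma U\ge0$. If $U\ne0$, both contacts slip in direction $\sigma$, and $J^\sigma\ne0$ shows that the impulses are $O(|w^-|)$. Thus
$$v^+=0\qquad\text{or}\qquad|v^+-v^-|\lesssim|w^-|.\tag{17}$$

(ii) Let $t_1$ be the infimum of the times in question. If it is finite, it is attained. Indeed, if steep excursions accumulate at $t_1$ from the right, then their durations tend to zero, and so do their initial velocities. Right-continuity then gives rest at $t_1$. The same holds if rest times accumulate there.

On $[t_0,t_1)$ we have $|w|\lesssim\theta|u|$ and $D\asymp|u|>0$. By (7) and (17), the sign $\sigma$ of $u$ is locally constant, hence constant. All reactions therefore lie on the edges $E_j^\sigma$.

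*Suppose that $\sigma$ is amplifying.* Then $\beta_1^\sigma<0<\beta_2^\sigma$, and both forces in (4) are positive. Let $m$ be the linear functional with $m(E_1^\sigma)=m(E_2^\sigma)=0$ and $m(e)=\sigma$. By (5), $m(a)=\sigma A^\sigma<0$. For small $\theta$, $m(v)\asymp|v|$ on $[t_0,t_1)$.

Let $\Lambda$ be the mass of $d\lambda_1+d\lambda_2$ on $(t_0,t]$. Integrating the normal components of (6), and using $J^\sigma\ne0$, gives
$$\Lambda\lesssim t-t_0+|v(t_0)|+|v(t)| .$$
Applying $m$ to (6) gives
$$m(v(t))+|m(a)|(t-t_0)=m(v(t_0))+O(\eta)(t-t_0+\Lambda).$$
For small $\eta$ we conclude that $|v(t)|+t-t_0\lesssim|v(t_0)|$.

*Suppose that $\sigma$ is not amplifying.* Consider two adjacent shallow excursions with landing speeds $W$ and $W'$. The impact between them is single, since the second has $p>0$. By (8) and (16), $W'/W$ equals $1-g_j^\sigma+O(\eta)$ in Case A, where $j$ is the second pivot contact. In Case B it equals $|\beta_1^\sigma|\beta_2^\sigma+O(\eta)$. Hence $W'\le\rho W$ for a constant $\rho<1$.

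A shallow excursion starting at $t>t_0$ has $p>0$, so $w(t^-)\ne0$ by (17). It is therefore immediately preceded by another excursion. Going backwards, the landing speeds increase, so the durations are bounded below, and $t_0$ is reached in finitely many steps. All excursions in $[t_0,t_1)$ thus form a single chain starting at $t_0$, with geometrically decreasing speeds. The duration of this chain, and the change of $u$ along it, are $O(p(t_0))$.

After the chain, $z_1=z_2=0$, and by (17) there are no jumps before $t_1$. If this phase has positive length, its forces $\lambda_j^\sigma+O(\eta)$ are non-negative. For small $\eta$, both $\lambda_j^\sigma$ are then positive, by the remark following (H3). By (5), $|u|$ decreases at a rate bounded away from zero. This proves the bounds on $[t_0,t_1)$, and (7) extends them to $t_1$.

(iii) If $\theta_1$ is small, then $|w|\lesssim\theta_1\sigma u$ along the chain, and $w=0$ after it. Unless the body is at rest at $t_1$, (17) gives $p\le\theta\sigma u$ at that time. Since $\sigma$ is not lifting, an excursion starting there would be shallow. So the body is at rest at $t_1$. ∎

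**Proof of Lemma 4.** Admissibility follows from (8).

In a pivot phase on contact $k$, use the variables $q$, $s_k$ and $L=\langle v,r_k\rangle$. The reaction does not appear in the equations for $q$ and $L$, which are smooth. The equation for $s_k$ has a smooth right-hand side $F^\sigma$ where $\sigma s_k>0$. At $s_k=0$ it takes values in $[F^+,F^-]$, and $F^+<F^-$. This differential inclusion is upper semicontinuous, has compact convex values, and is one-sided Lipschitz. Its forward solutions therefore exist, are unique, and depend continuously on the initial data [2]. Flights are smooth and the collisions are transversal, so the same holds for the excursion.

Now compare with the ZOD excursion that has the same $W$ and $\xi$. By (8), the two pivot phases start with velocities differing by $O(\eta W)$ and gaps differing by $O(\eta W^2)$. In (3), $c$ is a non-increasing set-valued function of the slip. The difference of the two slips therefore grows at a rate of at most $O(\eta)$. Moreover, if $z$ is the open gap,
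$$\frac{d}{dt}(\dot z-b_ks_k)=-g_k(0)+O(\eta)$$
in every friction regime. So over a time $O(W)$, the velocities continue to differ by $O(\eta W)$ and the gaps by $O(\eta W^2)$.

Both excursions last a time $\asymp W$, and the ZOD landing is transversal with speed $\asymp W$. The landing times thus differ by $O(\eta W)$, which gives the estimates. All constants here may depend on $K$. ∎

**Proof of Lemma 5.** We differentiate $\Phi_j$ on each branch. On the first arc of the pivot phase, $\dot z^2+2g^\sigma z=Q$ is constant. This gives $d(w_\tau/\Gamma_j)/d\tau=-g^*Q/\Gamma_j^3$. Hence
$$\Phi_j'=\frac1{\Gamma_j}\ \text{ on (11)},\qquad \Phi_j'=\frac{c^*}{c^\sigma}\,\frac{Q}{\Gamma_j^3}\ \text{ on (12) with }\tau>0.\tag{18}$$
Both expressions are non-negative, since $Q\ge0$ and $0\le c^*/c^\sigma\le1$.

The only other branch is the sticking impact at contact 1 in Case B. There $\tau=0$, $dw_0/d\zeta=-b_1$ and $\Gamma_2^2=w_0^2+4g_1^*$, so
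$$\Phi_2'=-4b_1c_1^*/\Gamma_2^3 .\tag{19}$$
Thus $R$ is non-decreasing, and all its orbits are monotone, unless Case B holds with $b_1c_1^*>0$.

In that case, reverse the orientation of $u$ if necessary, so that $c_1^*=c_1^-<0$ and $b_1<0$. Then $\beta_1^-=-1-g_1^*<0$. The vector $n=E_1^-+|\beta_1^-|r_1$ has $w_1=1$, $w_2=0$ and $s_1=c_1^-$. By (2),
$$\langle r_1,e\rangle>0,\qquad\langle n,r_1\rangle>0,\qquad\langle n,e\rangle>0.\tag{20}$$

Let $\xi\le0$ and $P=P_2(\xi)>0$. The single impact takes $v^-=-r_1+\xi e$ to $v^+=Pn+Ye$, for some $Y$. If $Y>0$, then both $v^+$ and
$$v^+-v^-=Pn+r_1+(Y-\xi)e$$
are nonzero non-negative combinations of $n,r_1,e$. By (20) their inner product is positive, contradicting (7).

Therefore $Y\le0$, and $\zeta_2(\xi)-\kappa=c_1^-+Y/P\le c_1^-<0$. By (10), the next impact at contact 1 lies strictly inside the range of negative slip. The slip stays negative until landing. So $R(\xi)<0$, and $R(\xi)$ is given by the negative branch of (11), a fixed increasing affine function of $\zeta_2(\xi)$. An orbit that once has $\xi_n\le0$ thus follows a non-decreasing map from then on.

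Finally, (12) and the negative branch of (11) give no positive values. An orbit with all $\xi_n>0$ therefore uses only the positive branch of (11), and it too follows a non-decreasing map. ∎

**Proof of Lemma 6.** Under the rotation $r_j$, contact point $i$ moves perpendicularly to $\mathbf p_1\mathbf p_2$, with positive normal velocity. The power of a force at contact $i$ is thus positive on the axis of the friction cone. By hypothesis it vanishes for no nonzero force in the cone, so it is non-negative on the whole cone. The equilibrium equation now gives $\langle a,r_j\rangle\le0$. For pressed $j$ we have $a+E_j(0)=-g_j(0)r_j$, so $g_j(0)\ge0$ by (2).

With $k=c^*/c^\sigma\in[0,1]$, it follows that $g^*=(1-k)g(0)+kg^\sigma\ge kg^\sigma$. Hence
$$kQ=k(w_\tau^2+2g^\sigma z_\tau)\le\Gamma_j^2 .$$
On the branch (19), similarly, $-4b_1c_1^*=4(g_1^*-g_1(0))\le\Gamma_2^2$. If (19) is negative, the proof of Lemma 5 shows that a fixed point with $G>0$ avoids that branch and its endpoints.

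So along the cycle of the fixed point, the one-sided derivatives satisfy $0\le\Phi_j'\le1/\Gamma_j$ and $0\le\zeta_j'\le1/P_j$. The chain rule completes the proof. ∎

**Proof of Lemma 7.** For each possible colliding contact, the ratios with $|\xi|\le\Xi$ that satisfy (9) form a compact set. It therefore suffices to prove the claim for ratios near a given one, with $N$ and $\varepsilon$ depending on that ratio. By Lemma 1, any double impact from a landing state gives (13). So we need only treat motions whose impacts are single.

Follow the ZOD from the given ratio with single impacts, for as long as the values $P_j$ are positive. By Lemma 4 and continuity, any fixed number of these steps is followed arbitrarily closely by motions with nearby initial ratios and small $\eta$.

*Case 1: some landing has $P_j\le0$.* If $P_j<0$, nearby motions must have a double impact there. If $P_j=0$, the ZOD impact gives $v^+=Ue$. By Lemma 1, either $U=0$ or its sign is absorbing. Nearby single impacts then satisfy (13).

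Otherwise the ZOD landings of contact 2 form an orbit $\xi_n$ with $G(\xi_n)>0$. By Lemma 5 it has a limit in $[-\infty,\infty]$.

*Case 2: the limit is finite.* It is a fixed point of $R$, so $G<1$ there by $(\star)$. The speeds tend to zero while the ratios stay bounded. After finitely many steps $|v|<\vartheta W$, and this persists for nearby motions.

*Case 3: $\sigma\xi_n\to\infty$.* Each of the maps $\zeta_j$ and $\Phi_j$ is continuous, and is non-decreasing outside a bounded interval. Its values can therefore tend to $\sigma\infty$ only if its arguments do. So all intermediate launch and landing ratios tend to $\sigma\infty$. By (9), $\sigma$ is not lifting, and the excursions are eventually shallow, with $p/(\sigma u)\to0$.

If $\sigma$ were amplifying, (8) and (16) would make the landing speeds eventually non-decreasing. Shallow excursions would then continue for an infinite time, contradicting Lemma 3(ii) for the ZOD. So $\sigma$ is absorbing. After finitely many steps $p<\theta_1\sigma u$, and this also persists for nearby motions. ∎

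**Existence of motions under $(\star)$.** We construct a motion event by event. Theorem 2(a) keeps it near the equilibrium and bounds its duration. Flights and pivot phases exist as in Lemma 4. The impact problem is always solvable: Anitescu and Potra [1] prove this for inelastic contacts with polyhedral friction cones and a positive definite mass matrix.

At a two-contact state $v=\sigma Ue$ with $U>0$, there are three possibilities.

- If $\sigma$ is lifting, start a pivot phase on a pressed contact with $g_j^\sigma<0$.
- If $\sigma$ is not lifting and $J^\sigma>0$, the forces (4) are positive. In Case B this uses $\beta_1^\sigma<-1$, which gives $\beta_2^\sigma>-1$. The body slips to rest.
- If $\sigma$ is not lifting and $J^\sigma<0$, both $\beta_j^\sigma$ are negative. Turn both reactions continuously toward the contact normals, where $\beta_1\beta_2<1$ by positive definiteness. When this product first equals one, a positive combination of the reactions is parallel to $e$. It opposes the slip, so a multiple of it stops the body.

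By Lemma 1, a double impact at a landing leads to rest or to one of the last two possibilities. In an infinite chain of excursions the impulses are summable, because $W\asymp T$. If the limiting velocity is nonzero, the excursions are eventually shallow, and each pressed contact serves as a pivot in them. The limiting direction is then not lifting, and again one of the last two possibilities applies.

Finally, rest can be continued. Solving the impact problem with $v^-$ equal to the free acceleration gives a consistent acceleration at zero velocity. The strict inequalities (5) exclude every non-static solution near $q=0$, so this acceleration is zero. ∎
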